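\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{SA}{Standing Assumption}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\av}{\overline{\alpha}_V}
\newcommand{\aw}{\alpha_W}
\newcommand{\cs}{c_{\mathrm{stop}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\stmtend}{\hfill$\square$}
\newcommand{\proofend}{\hfill$\blacksquare$}

\title{Stopped value iteration:\\ a short proof of stability and near-optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

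\begin{document}
\maketitle

\begin{abstract}
Value iteration (VI) is commonly stopped once two consecutive iterates are close.
Granzotto, Postoyan, Ne\v{s}i\'c, Bu\c{s}oniu and Daafouz showed that such a test certifies
near-optimality and, for small tolerances, semiglobal practical stability. Their setting is
exact VI, started from zero, for deterministic undiscounted problems with stabilizability and
detectability properties. We give a shorter, self-contained proof in the same setting; as in the
original proof, the closed-loop results need at least two Bellman updates. One induction compares
the error of VI with its residual. One counting argument, run backwards in time, then gives a
stability estimate in closed form. No comparison lemma and no convergence theorem for VI is used.
The same induction shows that VI terminates under the original lower bounds on the tolerance.
When the comparison functions have global linear bounds and the tolerance is a small enough
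multiple of the state measure, it also gives the original exponential decay rate and a sharper
bound on the running cost.
\end{abstract}

\section{Introduction}

Value iteration (VI) approximates the optimal value function of a control problem by repeated
Bellman updates \citep{B12}. The quantity of interest, the distance from the current iterate to the
optimal value function, cannot be observed. The decision to stop is therefore based on the
\emph{residual}, which is the difference between the last two iterates. With a discount factor and
bounded stage costs, the two quantities are linked by a contraction argument. That argument is not
available for undiscounted costs, and it does not address the stability of the closed loop.

\citet{G20} supplied the missing link for deterministic undiscounted problems, with exact VI started
from zero, under stabilizability and detectability conditions. Their central result, Theorem~4 of
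that paper, says that a small enough tolerance on the residual makes the closed loop semiglobally
practically stable. It comes with results on termination, near-optimality, exponential stability and
running cost.

Our goal is a simpler proof of this theorem and its companions, under the same assumptions. The
proof has two steps.
\begin{itemize}
\item[(a)] When we follow a greedy input and shorten the horizon by one, the error cannot decrease
and the residual cannot increase. A bound on the error in terms of the residual is immediate at the
first iteration, so it holds at all iterations (Proposition~\ref{p:key}).
\item[(b)] If the optimal cost-to-go is still large at time $k$, then it has dropped by a definite
amount at each of the $k$ earlier steps. These drops add up to at most the initial cost
(Lemma~\ref{l:count}).
\end{itemize}

Section~\ref{s:problem} sets up the problem. Section~\ref{s:design} presents step (a) and the
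termination result. The main results are in Section~\ref{s:main}, followed by an example in
Section~\ref{s:example} and closing remarks in Section~\ref{s:conclusion}. Proofs are collected in
Section~\ref{s:proofs}; the whole proof of the stability theorem consists of
Sections~\ref{ss:key} and~\ref{ss:stab}. Statements 2 to 6 carry the same numbers as their
counterparts in \citet{G20}.

\medskip\noindent\textbf{Prior literature.}
The proofs of \citet{G20} have three ingredients. First, the last stage cost of a finite-horizon
optimal sequence is bounded by the residual, and an infinite-horizon optimal tail is spliced onto
that sequence, once for near-optimality and again for a Lyapunov inequality. Second, following
\citet{G19cdc}, a $\KL$ estimate is built by iterating a scalar comparison map. The reduction to an
increasing map and the convergence of its iterates are taken from \citet{G19}. Third, termination is
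deduced from Theorem~3, Lemma~3 and the proof of Corollary~1 of \citet{G21}. Here the first
ingredient becomes the induction (a), the second is replaced by (b), and the third reduces to an
averaging step. The idea that the residual controls the end of the horizon, the use of the optimal
value function as a Lyapunov function, and inequality \eqref{e:lyap} are due to \citet{G20}.

If the same iteration is used at all states, an iterate of VI can itself serve as a Lyapunov
function. Arguments of this kind appear in \citet{GR08} and \citet{WLL16}. This is also the route of
\citet{G26}, who allow discounting and non-zero initial value functions, and whose closed-loop
guarantees apply while solutions stay in the set where the test is made.\footnote{This description
rests on Sections I--IV of that paper. We make no line-by-line comparison with its appendix, and we
do not treat its extensions.} On that route the Lyapunov inequality is immediate, and the work lies
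in passing to a $\KL$ estimate. In our setting, step (b) alone does that work
(Remark~\ref{r:common}). When the horizon varies along a solution, the iterates no longer provide a
common Lyapunov function, a difficulty discussed by \citet{JP11}. The argument of \citet{G20} applies
to varying horizons, and step (a) lets us keep that generality.

Our tools are elementary and have precedents. Comparing two Bellman updates at a greedy input
underlies the classical error bounds for VI \citep{B12}. Dividing a cost bound by a number of steps
is familiar from predictive control \citep{GMTT05}. The summation used for the running cost is that
of relaxed dynamic programming \citep{LR06,GR08}.

\medskip\noindent\textbf{Notation.}
Class $\K$ consists of the continuous, strictly increasing maps $\R_{\ge0}\to\R_{\ge0}$ that vanish
at $0$, and $\K_\infty$ of the unbounded ones. We write $\beta\in\KL$ when
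$\beta:\R_{\ge0}^2\to\R_{\ge0}$ is continuous, is of class $\K$ in its first argument and decreases
to $0$ in its second. The $i$-fold composition of a map $g$ is $g^{(i)}$. The letters $d,i,j,k,N$
denote integers.

\section{Problem Statement}\label{s:problem}

The plant is
\begin{equation}\label{e:sys}
x^+=f(x,u),\qquad x\in\R^n,\quad u\in\U(x)\subseteq\R^m,
\end{equation}
and the stage cost is $\ell(x,u)\in\R_{\ge0}$. Let $V_\infty(x)$ be the infimum of
$\sum_{k\ge0}\ell(x_k,u_k)$ over the admissible trajectories of \eqref{e:sys} with $x_0=x$. VI is the
recursion
\begin{equation}\label{e:vi}
V_{-1}:=0,\qquad V_d(x):=\min_{u\in\U(x)}\big\{\ell(x,u)+V_{d-1}(f(x,u))\big\},\quad d\ge0.
\end{equation}
We call the minimizers in \eqref{e:vi} \emph{greedy} and denote their set by $G_d(x)$. The error and
the residual at iteration $d\ge0$ are
\[
e_d:=V_\infty-V_d,\qquad r_d:=V_d-V_{d-1}.
\]
Given a tolerance $\cs(\eps,x)\ge0$ with a parameter $\eps\in\R^{n_\eps}$, the stopping criterion is
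\begin{equation}\label{e:stop}
r_d(x)\le\cs(\eps,x).
\end{equation}
We work under the stabilizability and detectability conditions of \citet{G20}.

\begin{SA}[SA1]
There are $\av,\aw\in\K_\infty$ and a continuous $\sigma:\R^n\to\R_{\ge0}$ such that
$V_\infty(x)\le\av(\sigma(x))$ and $\aw(\sigma(x))\le\ell(x,u)$ for all $x\in\R^n$ and
$u\in\U(x)$. \stmtend
\end{SA}

Stability will be measured by $\sigma$. The original assumption also asks that the infimum defining
$V_\infty$ be attained, which we do not need. Our estimates are expressed through two functions of
class $\K_\infty$,
\begin{equation}\label{e:rho}
\rho:=\av\circ\aw^{-1},\qquad \psi(s):=s+\rho(2s).
\end{equation}
By SA1, for all $x\in\R^n$ and $u\in\U(x)$,
\begin{equation}\label{e:sandwich}
\aw(\sigma(x))\le V_\infty(x)\le\av(\sigma(x))\le\rho(\ell(x,u)).
\end{equation}

\section{Stopping criterion design}\label{s:design}

\subsection{Key observation}

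The second standing assumption of \citet{G20} makes VI well posed.

\begin{SA}[SA2]
For all $d\ge0$ and $x\in\R^n$, the cost $\sum_{k=0}^d\ell(x_k,u_k)$ attains its minimum over the
admissible trajectories with $x_0=x$, and this minimum is $V_d(x)$. \stmtend
\end{SA}

The set $G_d(x)$ then consists of the first inputs of the minimizing sequences. Since $\ell\ge0$, we
have $0\le V_{d-1}\le V_d\le V_\infty$, so $e_d$ and $r_d$ are non-negative.

\begin{proposition}\label{p:key}
For all $x\in\R^n$ and $d\ge0$, $e_d(x)\le\rho(r_d(x))$. If $d\ge1$, $u\in G_d(x)$ and $v=f(x,u)$,
then
\begin{gather}
e_d(x)\le e_{d-1}(v)\le\rho(r_{d-1}(v))\le\rho(r_d(x)),\label{e:chain}\\
\ell(x,u)+V_\infty(v)\le V_\infty(x)+\rho(r_d(x)).\label{e:lyap}
\end{gather}
\stmtend
\end{proposition}

The chain \eqref{e:chain} is its own induction step. Its two ends give near-optimality, and its
second term gives the Lyapunov inequality \eqref{e:lyap}.

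\subsection{Satisfaction of the stopping criterion}

For VI to terminate, the tolerance must not be too small.

\begin{assumption}\label{a:lower}
For the value of $\eps$ in use, there is $\underline\epsilon>0$ such that (i) or (ii) holds.
\begin{itemize}
\item[(i)] $\cs(\eps,x)\ge\underline\epsilon$ for all $x\in\R^n$.
\item[(ii)] $\cs(\eps,x)\ge\underline\epsilon\,\sigma(x)$ for all $x\in\R^n$, and there are
$\bar a_V,a_W>0$ and $L\in(0,\infty]$ with $\av(s)\le\bar a_Vs$ and $\aw(s)\ge a_Ws$ for
$0\le s\le L$. \stmtend
\end{itemize}
\end{assumption}

Under item (ii), evaluating both linear bounds at $\aw^{-1}(s)$ gives
\begin{equation}\label{e:lin}
\rho(s)\le\frac{\bar a_V}{a_W}\,s\qquad\text{for }s\le\aw(L),\text{ and for all }s\ge0\text{ if }L=\infty.
\end{equation}

\begin{theorem}\label{t:term}
For all $x\in\R^n$ and $d\ge1$,
\begin{equation}\label{e:rate}
r_d(x)\le\rho\big(\av(\sigma(x))/d\big).
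\end{equation}
Under Assumption~\ref{a:lower}, for each $\Delta>0$, every large enough $d$ satisfies \eqref{e:stop}
on all of $\{x:\sigma(x)\le\Delta\}$. If item (ii) holds with $L=\infty$, every large enough $d$
satisfies \eqref{e:stop} on all of $\R^n$. \stmtend
\end{theorem}

Thus termination needs no separate convergence analysis of VI. It follows from
Proposition~\ref{p:key} because the residuals have a bounded sum.

\section{Main results}\label{s:main}

We consider in turn the value returned by VI, the stability of the closed loop and the cost it incurs.

\subsection{Relationship between $V_\eps$ and $V_\infty$}

\begin{theorem}\label{t:near}
Let \eqref{e:stop} hold for some $\eps$, $x$ and $d\ge0$, and write $V_\eps(x):=V_d(x)$. Then
\[
V_\eps(x)\le V_\infty(x)\le V_\eps(x)+\av\circ\aw^{-1}(\cs(\eps,x)).
\]
Under item (ii) of Assumption~\ref{a:lower} with $L=\infty$, the last term is at most
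$\frac{\bar a_V}{a_W}\cs(\eps,x)$. \stmtend
\end{theorem}

No further proof is needed: this is $0\le e_d(x)\le\rho(r_d(x))$ combined with \eqref{e:stop} and
\eqref{e:lin}.

\subsection{Stability}

At each state we allow any greedy input of any iteration $d\ge1$ that passes the test there:
\begin{equation}\label{e:loop}
x_{k+1}=f(x_k,u_k),\qquad u_k\in G_{d_k}(x_k),\qquad d_k\ge1,\qquad r_{d_k}(x_k)\le\cs(\eps,x_k).
\end{equation}
This covers a horizon common to all states as well as one chosen anew at each step. Under
Assumption~\ref{a:lower}, Theorem~\ref{t:term} shows that solutions exist from every initial state
and can always be continued. For stability we need an upper bound on the tolerance.

\begin{assumption}\label{a:upper}
For all $\eps$ and $x$, $\cs(\eps,x)\le\theta(|\eps|,\sigma(x))$, where
$\theta:\R_{\ge0}^2\to\R_{\ge0}$ is such that $\theta(\cdot,s)\in\K$ and $\theta(s,\cdot)$ is
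non-decreasing for each $s>0$. \stmtend
\end{assumption}

We use this assumption in the following form. For $\eps^*,S>0$,
\begin{equation}\label{e:small}
\text{\eqref{e:stop}, }\ |\eps|\le\eps^*\ \text{ and }\ \sigma(x)\le S
\quad\Longrightarrow\quad r_d(x)\le\theta(\eps^*,S).
\end{equation}
This holds by monotonicity if $\sigma(x)>0$, and because $r_d(x)\le V_\infty(x)=0$ otherwise. We can
now state the main theorem.

\begin{theorem}\label{t:stab}
Let Assumption~\ref{a:upper} hold, and define $\beta\in\KL$ by
\[
\beta(s,t):=\aw^{-1}\circ\psi\left(\frac{\av(s)}{t+1}\right).
\]
For all $\delta,\Delta>0$ there is $\eps^*>0$ such that, whenever $|\eps|\le\eps^*$, every solution
to \eqref{e:loop} with $\sigma(x_0)\le\Delta$ satisfies
\begin{equation}\label{e:kl}
\sigma(x_k)\le\max\{\beta(\sigma(x_0),k),\delta\}\qquad\text{for all }k\ge0.
\end{equation}
\stmtend
\end{theorem}

As in the original theorem, $\beta$ does not depend on $\delta$, $\Delta$ or $\eps$. Here its
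membership of $\KL$ is visible from the formula.

\begin{remark}\label{r:zero}\normalfont
\citet{G20} write $d\ge0$, but their proof uses $d\ge1$, and \citet{G26} explicitly require two
updates. If the horizon is chosen state by state, the requirement cannot be dropped. For $f(x,u)=u$,
$\U(x)=\R$ and $\ell(x,u)=\sigma(x)=|x|$, iteration $d=0$ passes the test at $x=0$, where every input
is greedy.

If one horizon must pass the test on all of $\{\sigma\le\Delta\}$, the requirement loses nothing.
The case $\sigma\equiv0$ is trivial. Otherwise, $\inf\sigma=0$ because $V_\infty$ is finite, so by
continuity there is $z$ with $0<\sigma(z)\le\Delta$. As $r_0(z)\ge\aw(\sigma(z))>0$, implication
\eqref{e:small} rules out $d=0$ once $\eps^*$ is small. \stmtend
\end{remark}

Global linear bounds lead to exponential stability.

\begin{corollary}\label{c:exp}
Let item (ii) of Assumption~\ref{a:lower} hold with $L=\infty$, let $\cs(\eps,x)\le|\eps|\sigma(x)$
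for all $x$, and let $|\eps|<a_W^2/\bar a_V$. Then every solution to \eqref{e:loop} satisfies, for
all $k\ge0$,
\[
\sigma(x_k)\le\frac{\bar a_V}{a_W}
\left(1-\frac{a_W^2-\bar a_V|\eps|}{\bar a_Va_W}\right)^{k}\sigma(x_0).
\]
\stmtend
\end{corollary}

The constants are those of \citet{G20}. The condition $L=\infty$ is absent from their statement but
is invoked in their proof, and it cannot be omitted.\footnote{Take $x^+=\max\{|x|-1,0\}$ on $\R$, with
$\ell=\sigma=|x|$, $\cs=|\eps|\sigma$ and $|\eps|=1/2$. Then $\aw(s)=s$ and
$\av(s)=\sum_{k\ge0}\max\{s-k,0\}$ satisfy item (ii) with $L=\bar a_V=a_W=1$. The conclusion would
give $|x_1|\le|x_0|/2$, which fails for $x_0>2$.}

\subsection{Policy performance guarantees}

The running cost of a solution to \eqref{e:loop} is
$V_\eps^{\mathrm{run}}(x_0):=\sum_{k\ge0}\ell(x_k,u_k)$.

\begin{theorem}\label{t:run}
Under the hypotheses of Corollary~\ref{c:exp}, every solution to \eqref{e:loop} satisfies
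\[
V_\infty(x_0)\le V_\eps^{\mathrm{run}}(x_0)\le
V_\infty(x_0)+\frac{\bar a_V^2|\eps|}{a_W^2-\bar a_V|\eps|}\,\sigma(x_0).
\]
\stmtend
\end{theorem}

In \citet{G20}, the coefficient of $\sigma(x_0)$ has an extra factor $\bar a_V/a_W$. By
\eqref{e:sandwich} this factor is at least $1$ unless $\sigma\equiv0$, so Theorem~\ref{t:run} implies
the original bound.

\subsection{Testing on the initial conditions only}

System \eqref{e:loop}, like the original proof, uses the test at every visited state. There is
another natural way to read the stability theorem: VI is stopped once \eqref{e:stop} holds on
$\{\sigma\le\Delta\}$, and the resulting policy is kept even if the solution leaves that set. Our two
steps cover this reading too.

\begin{proposition}\label{p:offline}
Let Assumption~\ref{a:upper} hold. For all $\delta,\Delta>0$ there is $\eps^*>0$ with the following
property. If $|\eps|\le\eps^*$ and $d\ge1$ satisfies \eqref{e:stop} on $\{x:\sigma(x)\le\Delta\}$,
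then \eqref{e:kl} holds along every trajectory of \eqref{e:sys} with $\sigma(x_0)\le\Delta$ and
$u_k\in G_d(x_k)$ for all $k$. \stmtend
\end{proposition}

\section{Illustrative Example}\label{s:example}

We evaluate the bounds for exact VI on the cubic integrator $p^+=p+u$, $q^+=q+u^3$, with
$x=(p,q)\in\R^2$, $u\in\R$, $\sigma(x)=|p|^3+|q|$ and $\ell(x,u)=\sigma(x)+|u|^3$. We take from
\citet[Section~5]{G20} that SA1 holds with $\av(s)=14s$ and $\aw(s)=s$. SA2 holds because the
finite-horizon costs are continuous and coercive in the inputs. Thus $\rho(s)=14s$ and $\psi(s)=29s$.

For $\cs(\eps,x)=|\eps|>0$, the choice \eqref{e:choice} below allows $\eps^*=\delta/406$ for every
$\Delta$. Hence all solutions to \eqref{e:loop} satisfy
\[
\sigma(x_k)\le406\max\left\{\frac{\sigma(x_0)}{k+1},\,|\eps|\right\}.
\]
For $\cs(\eps,x)=|\eps|\sigma(x)$ with $|\eps|=0.01$, Theorem~\ref{t:run} bounds the excess running
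cost by $2.28\,\sigma(x_0)$. The original formula gives about $31.9\,\sigma(x_0)$.

\section{Concluding remarks}\label{s:conclusion}

The guarantees of \citet{G20} follow from the chain \eqref{e:chain} and from counting. The price of
the short argument is that our $\beta$ and the bound \eqref{e:rate} may decay more slowly than the
estimates built inside the original proofs. Those estimates are not part of the original statements,
and the one rate that is, in Corollary~\ref{c:exp}, is recovered exactly. We have not examined
whether the discounted problems and non-zero initializations of \citet{G26} admit a similar
treatment.

\section{Proofs}\label{s:proofs}

\subsection{Proof of Proposition \ref{p:key}}\label{ss:key}

We prove $e_d\le\rho\circ r_d$ by induction on $d$. Since $r_0(x)=\min_u\ell(x,u)$, inequality
\eqref{e:sandwich} gives $e_0(x)\le V_\infty(x)\le\rho(r_0(x))$. Let $d\ge1$, $u\in G_d(x)$ and
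$v=f(x,u)$. As $u$ is greedy at iteration $d$ and admissible for every horizon,
\begin{align*}
V_d(x)&=\ell(x,u)+V_{d-1}(v),\\
V_\infty(x)&\le\ell(x,u)+V_\infty(v),\\
V_{d-1}(x)&\le\ell(x,u)+V_{d-2}(v).
\end{align*}
Subtracting the first line from the other two gives $e_d(x)\le e_{d-1}(v)$ and
$r_{d-1}(v)\le r_d(x)$. With the induction hypothesis at $v$, this is \eqref{e:chain}, which completes
the induction. Finally, $\ell(x,u)+V_\infty(v)=V_d(x)+e_{d-1}(v)$, so \eqref{e:lyap} follows from
\eqref{e:chain} and $V_d\le V_\infty$. \proofend

\subsection{Proof of Theorem \ref{t:term}}

Since $r_0(x)+\dots+r_{d-1}(x)=V_{d-1}(x)\le\av(\sigma(x))$, some $j\in\{0,\dots,d-1\}$ has
$r_j(x)\le\av(\sigma(x))/d$. Then $r_d(x)\le V_\infty(x)-V_j(x)\le\rho(r_j(x))$ by
Proposition~\ref{p:key}, which proves \eqref{e:rate}.

Let $\sigma(x)\le\Delta$. Under item (i), it suffices that
$\rho(\av(\Delta)/d)\le\underline\epsilon$. Under item (ii) with $L<\infty$, we have $\av(s)\le Ms$ on
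$[0,\Delta]$, where $M:=\max\{\bar a_V,\av(\Delta)/L\}$. For $d\ge\av(\Delta)/\aw(L)$, inequalities
\eqref{e:lin} and \eqref{e:rate} give $r_d(x)\le\frac{\bar a_VM}{a_Wd}\sigma(x)$. This is at most
$\underline\epsilon\,\sigma(x)$ once $d\ge\bar a_VM/(a_W\underline\epsilon)$. If $L=\infty$, the same
estimate holds with $M=\bar a_V$ for all $x\in\R^n$ and $d\ge1$. \proofend

\subsection{Proof of Theorem \ref{t:stab}}\label{ss:stab}

The counting argument concerns only real numbers. Recall that $\psi(s)=s+\rho(2s)$.

\begin{lemma}\label{l:count}
Let $\eta>0$, $k\ge0$ and $y_0,\dots,y_k,\ell_0,\dots,\ell_{k-1}\ge0$. Suppose that
\begin{equation}\label{e:H}
y_j\le\rho(\ell_j)\qquad\text{and}\qquad\ell_j+y_{j+1}\le y_j+\eta
\end{equation}
for each $j<k$ such that $y_j\le\max\{y_0,\psi(\eta)\}$. Then
$y_k\le\psi\big(\max\{y_0/(k+1),\eta\}\big)$. \stmtend
\end{lemma}

\noindent\textbf{Proof.}
If \eqref{e:H} holds at $j$ and $h\ge\eta$, then
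\begin{equation}\label{e:back}
y_{j+1}\ge\psi(h)\quad\Longrightarrow\quad y_j\ge y_{j+1}+h.
\end{equation}
Indeed, $\rho(\ell_j)\ge y_j\ge y_{j+1}-h\ge\rho(2h)$, so $\ell_j\ge2h$ and
$y_j\ge y_{j+1}+\ell_j-\eta\ge y_{j+1}+h$.

With $h=\eta$, \eqref{e:back} gives $y_{j+1}\le\max\{y_j,\psi(\eta)\}$, so by induction \eqref{e:H}
holds for all $j<k$. Now take $h=\psi^{-1}(y_k)$. Either $h<\eta$, or \eqref{e:back} applies
successively to $j=k-1,\dots,0$ and gives $y_0\ge\psi(h)+kh\ge(k+1)h$. \proofend

\medskip
To prove the theorem, set $S:=\max\{\aw^{-1}(\av(\Delta)),\delta\}$ and choose $\eps^*>0$ so that
\begin{equation}\label{e:choice}
\rho(\theta(\eps^*,S))\le\eta:=\psi^{-1}(\aw(\delta)).
\end{equation}
Along a solution to \eqref{e:loop} with $|\eps|\le\eps^*$ and $\sigma(x_0)\le\Delta$, put
$y_j:=V_\infty(x_j)$ and $\ell_j:=\ell(x_j,u_j)$. If $y_j\le\max\{y_0,\psi(\eta)\}$, then
$\sigma(x_j)\le S$ by \eqref{e:sandwich}, so $\rho(r_{d_j}(x_j))\le\eta$ by \eqref{e:small}. Thus
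\eqref{e:H} follows from \eqref{e:sandwich} and \eqref{e:lyap}. Lemma~\ref{l:count} and
\eqref{e:sandwich} now give, for every $k\ge0$,
\begin{equation}\label{e:final}
\aw(\sigma(x_k))\le y_k\le
\max\left\{\psi\left(\frac{\av(\sigma(x_0))}{k+1}\right),\ \aw(\delta)\right\},
\end{equation}
which is \eqref{e:kl}. \proofend

\begin{remark}\label{r:common}\normalfont
If $d_k=d$ for all $k$, even Proposition~\ref{p:key} can be skipped. Take $y_j:=V_{d-1}(x_j)$, the
Lyapunov function of \citet{G26}. Since $V_0\le V_{d-1}\le V_\infty$, the bounds \eqref{e:sandwich}
hold for $V_{d-1}$, and \eqref{e:vi} reads $\ell_j+y_{j+1}=y_j+r_d(x_j)$. The preceding paragraph then
applies with $\theta(\eps^*,S)\le\eta$ in place of the inequality in \eqref{e:choice}. \stmtend
\end{remark}

\subsection{Proof of Corollary \ref{c:exp}}

Let $y_k:=V_\infty(x_k)$, $\ell_k:=\ell(x_k,u_k)$ and $\kappa:=\bar a_V|\eps|/a_W^2<1$. By
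\eqref{e:lin} and SA1,
$\rho(r_{d_k}(x_k))\le\frac{\bar a_V}{a_W}|\eps|\sigma(x_k)\le\kappa\ell_k$. Hence \eqref{e:lyap}
gives
\begin{equation}\label{e:relaxed}
(1-\kappa)\ell_k\le y_k-y_{k+1}.
\end{equation}
The corollary is trivial if $\sigma\equiv0$. Otherwise $a_W\le\bar a_V$, so
$\lambda:=1-(1-\kappa)a_W/\bar a_V$ lies in $[0,1)$; this is the rate in the statement. Since
$\ell_k\ge(a_W/\bar a_V)y_k$, inequality \eqref{e:relaxed} gives $y_{k+1}\le\lambda y_k$. Therefore
$a_W\sigma(x_k)\le y_k\le\lambda^k\bar a_V\sigma(x_0)$. \proofend

\subsection{Proof of Theorem \ref{t:run}}

The lower bound is the definition of $V_\infty$. Summing \eqref{e:relaxed} over $k$ gives
\[
V_\eps^{\mathrm{run}}(x_0)\le\frac{V_\infty(x_0)}{1-\kappa}
\le V_\infty(x_0)+\frac{\kappa\,\bar a_V}{1-\kappa}\,\sigma(x_0),
\]
which is the upper bound. \proofend

\subsection{Proof of Proposition \ref{p:offline}}

We may assume $\delta\le\Delta$. Let $\eta:=\psi^{-1}(\aw(\delta))$, $y_j:=V_\infty(x_j)$ and
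$\ell_j:=\ell(x_j,u_j)$. Choose $N\ge1$ with $\beta(\Delta,N)\le\Delta$, and then $\eps^*>0$ with
$\rho^{(i)}(\theta(\eps^*,\Delta))\le\eta$ for $i=1,\dots,N$. By $V_d\le V_\infty$ and
\eqref{e:chain},
\[
r_d(x_{j+1})\le e_{d-1}(x_{j+1})\le\rho(r_d(x_j)).
\]
Since $r_d(x_0)\le\theta(\eps^*,\Delta)$ by \eqref{e:small}, we get $\rho(r_d(x_j))\le\eta$, and hence
\eqref{e:H}, for all $j<N$. Lemma~\ref{l:count} gives \eqref{e:final} for $k=N$, so
$\sigma(x_N)\le\Delta$. Repeating the argument from $x_N,x_{2N},\dots$ shows that \eqref{e:H} holds
for all $j\ge0$. Lemma~\ref{l:count} then gives \eqref{e:final} for all $k$. \proofend

\end{document}
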